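# "Deep tails": The dumbest optimizer generalizes at every depth

Claude

*Autonomous unpublished manuscript*

**Abstract.** Draw a width-$W$, depth-$D$ ReLU classifier uniformly from the parameters in $[-M,M]$ that fit $n$ binary labels. If a $w$-by-$d$ network explains the labels with a margin, existing error bounds for this rule grow linearly with $D$. We show that the error is
$$\tilde O\left(\frac{Wd+w^2d^2}{n}\right)\qquad\text{for every }D>d,$$
with no dependence on $D$, even inside logarithms. The interpolating fraction of parameter space is exponentially small in $D$, but the same factor divides the volume of the bad interpolators, and it cancels. We then determine the exact effect of adversarial label corruption at fixed width and any depth $D\ge 3n^{2/3}$. If an adversary flips an $\epsilon$ fraction of the labels, the worst-case error converges to the root $t>\epsilon$ of $\mathrm{kl}(\epsilon\|t)=H(\epsilon)$. Overfitting is therefore asymptotically tempered, but corruptions are amplified by a factor of $\log(1/\epsilon)$, and the learner falls to chance level at $\epsilon\approx 11\%$.

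## 1 Introduction

Networks large enough to fit random labels still generalize on real ones (Zhang et al., 2017). The credit may belong to the optimizer or to the architecture. One way to separate the two is to use a learning rule with no preferences of its own, which draws parameters uniformly from those that fit the data (Valle-Pérez et al., 2019; Chiang et al., 2023). Madhow and Wang (2026) call this rule the *dumbest optimizer*. Building on Buzaglo et al. (2024), they prove that it generalizes at the rate $\tilde O(wdWD/n)$ in a $W$-by-$D$ architecture whenever a $w$-by-$d$ *witness* network explains the data.

This rate is vacuous once there are as many neurons as samples. It says nothing about a fixed dataset and a network that keeps getting deeper, which is where Peleg and Hein (2024) observed random interpolators getting worse. We ask:

<div align="center"><b>can a network be too deep for the dumbest optimizer?</b></div>

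There is reason to expect so. Existing proofs bound the error by roughly $-\log P(S_n)/n$, where $P(S_n)$ is the fraction of parameters that interpolate. Any layer after the first whose parameters are all negative makes the network constant. Once both labels appear in the sample, it follows that
$$P(S_n)\le \big(1-2^{-W(W+1)}\big)^{D-1}. \tag{1}$$
No estimate of this volume, however sharp, can remove the linear dependence on $D$.

A second gap concerns corrupted labels. With $\epsilon n$ adversarial corruptions, the bounds of Madhow and Wang are of order $\tilde O(W\epsilon)$. As they point out, these bounds diverge logarithmically as $n\to\infty$. They leave open whether the learner survives a constant corruption rate in the limit.

We settle both questions for binary classification, with their architecture and their learning rule.

**Depth is free.** Theorem 1 gives the rate $\tilde O((Wd+w^2d^2)/n)$ for every $D>d$. The bound is unchanged if $D\to\infty$ with the sample held fixed. For a stable witness, $w^2d^2$ improves to $w^2d$.

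**The exact price of corruption.** Theorem 2 shows that the worst-case error under $\epsilon n$ adversarial flips converges to an explicit number $t^\star(\epsilon)\sim\epsilon\log(1/\epsilon)$. This number does not depend on the width, the depth, the weight bound or the witness. A matching attack exists for every input distribution with a bounded density.

**Key techniques.** We split the network into a short *front* and an arbitrarily long *tail*. A ReLU front can, with positive probability, send each class to a single point. The tail then only has to separate two points. That is exponentially unlikely, but *every* interpolator, good or bad, needs a tail that separates two points. The main technical step is to show that these two probabilities cancel at every depth. To handle corruptions, we build a constant-width gadget that turns the low-order bits of a few weights into label noise, at the information-theoretically optimal cost.

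### 1.1 Related work

The bounds of Buzaglo et al. (2024), Harel et al. (2024), Dziugaite and Roy (2025) and Madhow and Wang (2026) all grow with the depth of the sampled network. Results at infinite depth are known for *linear* networks (Hanin and Zlokapa, 2023; Alexander et al., 2025). Nagayasu and Watanabe (2023) bound the leading asymptotic coefficient of the Bayesian free energy of ReLU networks independently of depth, but they fix the architecture before letting $n\to\infty$. Experiments on the effect of depth are mixed (Peleg and Hein, 2024; Pakman et al., 2026).

Manoj and Srebro (2023) and Harel et al. (2024) prove tempered overfitting for shortest programs and for binary-weight networks. Their noisy examples are i.i.d., so the noise cannot depend on the realized sample. Appendix A credits the tools we borrow.

## 2 Preliminaries

Inputs lie in $[-1,1]^p$. A parameter $\theta\in\mathcal C_M(W,D)$ consists of weights $A_k$ and biases $b_k$ for $D$ hidden layers of width $W$, and a readout $R\in\mathbb R^{2\times W}$. All entries lie in $[-M,M]$. On input $x$ the network computes
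$$v_0=x,\qquad v_k=\sigma(A_kv_{k-1}+b_k),\qquad f_\theta(x)=(R[1]-R[2])\cdot v_D,$$
where $\sigma$ is the ReLU and $R[1],R[2]$ are the rows of $R$. It predicts $c_\theta(x)=\mathbf 1\{f_\theta(x)>0\}$. A *$\nu$-disturbed computation* adds an arbitrary vector of sup norm at most $\nu$ to the preactivation of each hidden layer.

We write $P$ for the uniform probability measure on $\mathcal C_M(W,D)$. Positive constants $c,C$ may change from line to line and depend only on $p$, unless we say otherwise. We assume throughout that $M\ge M_0$, a sufficiently large constant depending only on $p$. (The classification theorem of Madhow and Wang requires $M\ge\mathrm{poly}(n)$.)

Logarithms are natural. $H$ is the binary entropy, and $\mathrm{kl}(\epsilon\|t)$ is the relative entropy between Bernoulli laws.

## 3 Classification setting

We observe i.i.d. inputs $x_1,\dots,x_n\sim\mu$ and labels $y_i\in\{0,1\}$. For a ground truth $c^\star$, define
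$$S_n=\{\theta\in\mathcal C_M(W,D): c_\theta(x_i)=y_i\ \text{for all }i\},\qquad \Delta(\theta)=\mu\{x:c_\theta(x)\ne c^\star(x)\}.$$
The learner returns $\hat\theta\sim P(\cdot\mid S_n)$, or the zero parameter if $P(S_n)=0$.

The following definition packs the margin and the disturbance stability of Madhow and Wang into one number.

**Definition (Stable witness).** Let $q\ge2$. A parameter $\theta^\star\in\mathcal C_M(w,d)$ is a *$q$-stable witness* if, in every $1/q$-disturbed computation on every $x\in\operatorname{supp}\mu$, all activations are at most $q$ and the output $f$ satisfies $(2c^\star(x)-1)f\ge1/q$.

Every network that computes $c^\star$ with margin $\gamma\in(0,1]$ on $\operatorname{supp}\mu$ is a $q$-stable witness with
$$\log q\le Cd\log(Mw)+\log(1/\gamma). \tag{2}$$
Indeed, its activations are at most $(M(w+p+1))^d$, and a $\nu$-disturbance moves its activations and output by at most $2d(Mw)^d\nu$.

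### 3.1 Classification with noiseless and realizable data

**Theorem 1 (Depth is free).** *Suppose that $y_i=c^\star(x_i)$ for all $i$, and that there is a $q$-stable witness in $\mathcal C_M(w,d)$. Put $\ell=\log(qwM)$. For every $W\ge\max\{w,2\}$, every $D>d$ and every $\delta\in(0,1)$,*
$$\Pr_{x^n,\hat\theta}\left[\Delta(\hat\theta)>C\,\frac{(d+\ell)(W+w^2\ell)+\log(n/\delta)}{n}\right]\le\delta .$$

By (2), the rate is always $\tilde O((Wd+w^2d^2)/n)$, where $\tilde O$ hides logarithms of $n,w,M,1/\gamma,1/\delta$ only. Error may still increase with depth, but it cannot pass this ceiling.

For comparison, the VC dimension of the witness's own architecture is $\tilde O(w^2d^2)$ (Bartlett et al., 2019). So when $W\le w^2d$, random interpolation at any depth matches, up to logarithms, the classical guarantee for a learner that is told the correct architecture.

**Example: Barron classifiers.** Let $\mu$ be supported in the unit ball. Let $c^\star=\mathbf 1\{f>0\}$, where $f$ has Barron norm at most $1$ and $|f|\ge\gamma$ on $\operatorname{supp}\mu$. The deep Barron witness of Madhow and Wang has width $2p+3$, depth $d\asymp\gamma^{-2p/(p+3)}$ and $q=O(d/\gamma)$. With $W=2p+3$ and $M=M_0$, Theorem 1 gives
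$$\Delta(\hat\theta)=\tilde O\big(\gamma^{-2p/(p+3)}/n\big)\qquad\text{for all }D>d.$$
The depth does not have to be matched to the target.

### 3.2 Classification with corrupted labels

An *$\epsilon$-adversary* sees $x_1,\dots,x_n$ and flips at most $\epsilon n$ of the labels $c^\star(x_i)$. For $\epsilon\in(0,1/2)$, let $t^\star(\epsilon)$ be the unique solution in $(\epsilon,1)$ of
$$\mathrm{kl}(\epsilon\|t)=H(\epsilon).$$

**Theorem 2 (Exact error under corruption).** *Fix $\epsilon\in(0,1/2)$, a stable witness in $\mathcal C_M(w,d)$, and a width $W\ge\max\{w+1,p+3\}$. Suppose that the first coordinate of $x\sim\mu$ has density at most $\Lambda$. The following hold as $n\to\infty$, uniformly over all depths $D\ge3n^{2/3}$.*

*(a) For every $\epsilon$-adversary and every $\eta>0$, $\Pr[\Delta(\hat\theta)>t^\star(\epsilon)+\eta]\to0$.*

*(b) If $\mu$ has a bounded density, there is an $\epsilon$-adversary for which $\Delta(\hat\theta)\to t^\star(\epsilon)$ in probability.*

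*(c) If $(\epsilon+o(1))n$ labels are flipped at indices chosen independently of the inputs, then $\Delta(\hat\theta)\to\epsilon$ in probability.*

| Fraction of labels flipped | 1% | 5% | 11% |
|---|---|---|---|
| Limiting error, random flips | 1% | 5% | 11% |
| Limiting error, worst-case flips | ≈ 8.4% | ≈ 30% | ≈ 50% |

Part (a) removes both the factor $W$ and the divergence in $n$ from the earlier guarantee. Part (b) shows that the remaining factor $\log(1/\epsilon)$ is real. Part (c) is included for contrast. Its value agrees with those found by Manoj and Srebro (2023) and Harel et al. (2024) in discrete models.

## 4 Proof Sketch

Complete proofs are in Appendices B–E.

**Random tails.** A *$j$-tail* $T_j:\mathbb R^W_{\ge0}\to\{0,1\}$ consists of $j$ uniformly random width-$W$ layers followed by a uniformly random readout. Define
$$h_j(v,v')=\Pr[T_j(v)\ne T_j(v')].$$
We do not determine the rate at which $h_j$ decays. We only need to know that it cannot jump upward.

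**Lemma 3 (One more layer).** *For $W\ge2$, $j\ge1$ and nonzero $v\in\mathbb R^W_{\ge0}$, we have $h_j(v,0)>0$ and $h_{j+1}(v,0)\le W^C\,h_j(v,0)$.*

**Generalization from an encoding front.** A *$k$-front* is a choice of parameters for the first $k$ layers. It *$\gamma$-encodes* the sample if its last activation vector on $x_i$ is $z_ie_1$, with $z_i=0$ when $y_i=0$ and $z_i\ge\gamma$ when $y_i=1$. The next lemma shows that only the front has to be paid for.

**Lemma 4 (Cancelling the tail).** *Let $W\ge2$, $D\ge k\ge1$, $\gamma\in(0,1)$ and $\lambda=\log(M/\gamma)$. Let the labels be any function of the inputs. Let $\mathcal G$ be a training-data event on which the $\gamma$-encoding $k$-fronts have probability at least $e^{-\kappa}$. Suppose that $\mathcal B\subseteq\mathcal C_M(W,D)$ satisfies*
$$\Pr[\mathcal G,\ \theta\in S_n\mid x_i]\le\varepsilon\qquad\text{for every fixed }\theta\in\mathcal B\text{ and every }i.$$
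*Then*
$$\Pr[\mathcal G,\ \hat\theta\in\mathcal B]\le n\varepsilon\exp\big(\kappa+Ck\log W+C\lambda(W+\lambda)\big).$$

**Numerator/denominator decomposition.** Given the data, $\hat\theta$ lies in $\mathcal B$ with probability $P(\mathcal B\cap S_n)/P(S_n)$. For the denominator, we extend an encoding front so that it collapses each class to one point. This bounds $P(S_n)$ below by a multiple of an average of $h_j$, where $j$ is the number of layers left. For the numerator, every interpolator classifies some training point differently from the zero activation vector. This contributes the same average of $h_{D-1}$. Lemma 3 compares the two averages at a cost that depends only on $D-1-j$.

**Fitting and exploiting corruptions.** We divide the input space into about $n^{2/3}$ slabs. The gadget computes a random affine function on each slab and passes it through a rapidly oscillating sawtooth. At very high frequency, its values on the sample are nearly independent. It then fits any $\epsilon n$ flips with probability at least $e^{-nH(\epsilon)-o(n)}$. A network with error $t>\epsilon$ makes at most $\epsilon n$ mistakes on the clean sample with probability about $e^{-n\,\mathrm{kl}(\epsilon\|t)}$. Comparing the two exponents gives part (a).

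The attack uses a lower frequency. It searches about $e^{n\,\mathrm{kl}(\epsilon\|t)}$ networks of error $t$, finds one that errs on only an $\epsilon$ fraction of the sample, and copies its labels. When $t<t^\star$, networks near that one outweigh all interpolators of appreciably smaller error.

## 5 Conclusion

In binary classification, a uniformly random interpolating ReLU network generalizes at a rate that does not deteriorate with its depth, and its tolerance to adversarial labels follows an exact law. Our argument uses the fact that there are two classes. We do not obtain depth-free bounds for more classes or for regression. We also do not show that the linear dependence on $W$ is necessary, or treat weight bounds below $M_0$.

### AI use statement

This paper was written by an AI system. Its proofs have not been checked by a human referee or a proof assistant.

## A Extended related work

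**Lifts and tails.** Lemma 7 is a variant of the deep lift of Madhow and Wang (2026). Jakub and Nica (2023) study how angles evolve through random ReLU layers. Our estimate for a neuron changing sign between two nearby inputs is in the spirit of Hanin and Rolnick (2019). Spending one sample point to normalize a prior resembles the training-sample device of Berger and Pericchi (1996). Vaintrob and Hänni (2026) treat the complementary limit of infinite width at fixed depth, under a mean-field prior.

**Memorization and attacks.** The gadget combines the sawtooth of Telgarsky (2016) with the classical fact that one real frequency can shatter many points (Vapnik, 1995). Storing many labels in one weight also underlies the construction of Vardi et al. (2022). The counting step in the attack is the Johnson bound from coding theory. Grünwald and Langford (2007) showed, for a specially designed prior and hypothesis class, that Bayesian classifiers can have error of the order of the entropy of the noise.

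## B Random tails

Constants in this appendix are absolute, and $\|\cdot\|$ is the Euclidean norm.

**Fact 5.** *Let $a$ be uniform on $[-1,1]^m$, or the difference of two independent such vectors. If $e,e'$ are orthonormal, then $a\cdot e$ has density at most $C$, and $(a\cdot e,a\cdot e')$ has density at least $c$ on the disc of radius $c$ about the origin.*

Up to a fixed scale, these marginals are isotropic and log-concave. The fact is therefore a special case of Theorem 5.14 of Lovász and Vempala (2007).

For $v\in\mathbb R^W_{\ge0}$, let $u=(v,1)/\|(v,1)\|$, and let $\psi$ be the last coordinate of $u$. For a pair $v,v'$, define
$$\vartheta=\|u-u'\|,\qquad \zeta=\big|\sqrt\psi-\sqrt{\psi'}\big|.$$
The first quantity measures the angle between the points. The second records differences in scale, which the biases can later convert into angles. A subscript $+$ denotes the value after both points pass through the same random layer.

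**Lemma 6 (One layer).** *There are constants $c_0\in(0,1)$ and $C_0\ge1$ such that, for $W\ge2$ and $\Gamma=C_0W^4$:*

*(a) $c_0\vartheta\le h_1(v,v')\le\Gamma\vartheta$;*

*(b) $\mathbb E\vartheta_+\ge c_0\vartheta$;*

*(c) $\mathbb E\vartheta_++\mathbb E\zeta_+\le\Gamma\vartheta+C_0M^{-1/2}\zeta$.*

*Proof.* Assume $v\neq v'$. Write the layer's parameters as $(A\ \,b)=MG$, so that $G$ has i.i.d. entries uniform on $[-1,1]$. Put
$$z=Gu,\qquad y=\sigma(z),\qquad \beta=\psi/M,$$
and define $z',y',\beta'$ likewise. Then $(v_+,1)$ is a positive multiple of $(y,\beta)$. Also $\|z-z'\|\le\eta:=(W+1)\vartheta$. Let $\bar y=y/\|y\|$, with $\bar y=0$ if $y=0$.

**Directions.** We claim that
$$\mathbb E\|\bar y-\bar y'\|\le CW^2\eta. \tag{3}$$
The supports of $y$ and $y'$ differ only if some $|z_i|\le\eta$, which has probability at most $CW\eta$. If the supports agree and have size at most one, then $\bar y=\bar y'$. If they agree and have size at least two, then
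$$\|\bar y-\bar y'\|\le\frac{2\eta}{\|y\|}\le2\eta\sum_{i<j}(z_i^2+z_j^2)^{-1/2}.$$
Each summand has bounded expectation, because $z_i$ and $z_j$ are independent with bounded densities. This proves (3).

**Lengths.** For every continuous monotone $F:[0,\infty)\to[0,1]$, we claim that
$$\mathbb E\big|F(\|y\|)-F(\|y'\|)\big|\le CW^{3/2}\eta. \tag{4}$$
When $z_i$ is positive and is the largest coordinate, $\|y\|$ increases in $z_i$ with slope at least $W^{-1/2}$. Conditioning on the other coordinates and summing over $i$ gives
$$\Pr[a<\|y\|\le a+\eta]\le CW^{3/2}\eta\qquad(a\ge0).$$
The same holds for $y'$. Hence any fixed level $a$ separates $\|y\|$ from $\|y'\|$ with probability at most $CW^{3/2}\eta$. Integrating against $|dF|(a)$ proves (4).

**Upper bound in (a).** Put $r=(R[1]-R[2])/M$, so $\|r\|\le2\sqrt W$. If $\bar y\neq0$, the readout separates the two points only if $|r\cdot\bar y|\le2\sqrt W\|\bar y-\bar y'\|$. The case $\bar y'\ne0$ is symmetric, and if both vanish there is no separation. By Fact 5, the conditional probability of separation is at most $C\sqrt W\|\bar y-\bar y'\|$. Now apply (3).

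**Part (c).** We have $u_+=(F_1\bar y,F_2^2)$ and $\sqrt{\psi_+}=F_2$, where
$$F_1=\frac{\|y\|}{\|(y,\beta)\|},\qquad F_2=\left(\frac{\beta}{\|(y,\beta)\|}\right)^{1/2}.$$
First replace $y$ by $y'$, keeping $\beta$ fixed. Both $F_1$ and $F_2$ are monotone in $\|y\|$ and take values in $[0,1]$. By (3) and (4), the expected change in $(u_+,\sqrt{\psi_+})$ is at most $CW^2\eta$.

Next replace $\beta$ by $\beta'$. Nothing changes if $y'=0$. Otherwise put $\tau=(\beta/\|y'\|)^{1/2}$. Then
$$F_1=(1+\tau^4)^{-1/2},\qquad F_2=\tau(1+\tau^4)^{-1/4}.$$
Both are 2-Lipschitz in $\tau$, and $\tau$ changes by $\zeta\,(M\|y'\|)^{-1/2}$. Since $\|y'\|$ is at least the first positive coordinate of $z'$,
$$\mathbb E\big[\|y'\|^{-1/2};\,y'\ne0\big]\le\mathbb E\big[(z_1')^{-1/2}\mid z_1'>0\big]\le C.$$
This proves (c).

**Lower bounds.** Let
$$X=\Big(\sum_{i<j}(y_iy_j'-y_jy_i')^2\Big)^{1/2},\qquad Z=\|(y,\beta)\|\,\|(y',\beta')\|.$$
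By Lagrange's identity, $\vartheta_+\ge\sin\angle(u_+,u_+')\ge X/Z$. If $X>0$, Fact 5 shows that the readout separates $y$ from $y'$ with probability at least $c\angle(y,y')\ge cX/Z$. It therefore suffices to prove $\mathbb E[X/Z]\ge c\vartheta$.

Write $u'=u\cos\varphi+e\sin\varphi$, where $e$ is a unit vector orthogonal to $u$. Since $u$ and $u'$ are nonnegative, $\varphi\le\pi/2$ and $\sin\varphi\ge\vartheta/\sqrt2$. Put $\tilde z=Ge$. When $z_i,z_j,\tilde z_i,\tilde z_j$ are all positive,
$$y_iy_j'-y_jy_i'=(z_i\tilde z_j-z_j\tilde z_i)\sin\varphi.$$
By Fact 5, each pair $i<j$ thus satisfies $|y_iy_j'-y_jy_i'|\ge c\vartheta$ with probability at least $c$. Let $\pi\in[0,1]$ be the fraction of pairs that do. Then $X\ge cW\vartheta\sqrt\pi$. Since $\pi^{1/4}\ge\pi$, we get $\mathbb E\sqrt X\ge c\sqrt{W\vartheta}$. Also $\mathbb EZ\le W/3+1$. Cauchy–Schwarz now gives
$$\mathbb E[X/Z]\ge(\mathbb E\sqrt X)^2/\mathbb EZ\ge c\vartheta.\qquad\blacksquare$$

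**Proof of Lemma 3.** Take $M_0$ large enough that $C_0M^{-1/2}\le c_0/2$. Start from the pair $(v,0)$, and let $\vartheta_j,\zeta_j$ be the expected values of $\vartheta,\zeta$ after $j$ random layers. We claim that $\zeta_j\le(2\Gamma/c_0)\vartheta_j$ for all $j$.

Initially, $\zeta_0=1-\sqrt\psi\le1-\psi\le\vartheta_0$. If the claim holds at $j$, then parts (c) and (b) of Lemma 6 give
$$\vartheta_{j+1}+\zeta_{j+1}\le2\Gamma\vartheta_j\le(2\Gamma/c_0)\vartheta_{j+1}.$$
This proves the claim, and also shows that $\vartheta_{j+1}\le2\Gamma\vartheta_j$.

Applying part (a) to the last layer and the readout gives $c_0\vartheta_{j-1}\le h_j(v,0)\le\Gamma\vartheta_{j-1}$. Hence $h_j(v,0)\ge c_0^j\vartheta_0>0$, and
$$h_{j+1}(v,0)\le2\Gamma^2\vartheta_{j-1}\le(2\Gamma^2/c_0)\,h_j(v,0)\le W^Ch_j(v,0).\qquad\blacksquare$$

## C Encoding fronts and lifts

### C.1 Proof of Lemma 4

Put $J=\lceil\log_2((p+2)/\gamma)\rceil\le C\lambda$. On $\mathcal G$, we extend each encoding front by *scalar layers*. The input to a scalar layer is $ze_1$ with $z\ge0$. Neurons $2,\dots,W$ have a negative first weight and a negative bias, so they output zero. Neuron 1 computes $\sigma(az+b)$. Each scalar layer specified below has probability at least $e^{-C(W+\lambda)}$.

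**Short networks.** Suppose $D\le k+J+2$. Fill the remaining layers with scalar layers having $a\ge2$ and $b\in[-\gamma,0]$. These preserve the encoding. Any readout with $R[1,1]>R[2,1]$ then interpolates, so $P(S_n)\ge e^{-\kappa-C\lambda(W+\lambda)}$. The lemma follows from
$$\Pr[\mathcal G,\hat\theta\in\mathcal B]=\int_{\mathcal B}\mathbb E\left[\mathbf 1_{\mathcal G}\frac{\mathbf 1\{\theta\in S_n\}}{P(S_n)}\right]dP(\theta). \tag{5}$$
From now on, assume that $j:=D-k-J-2\ge1$.

**Collapsing the classes.** Let $g_l=\min\{2^l\gamma,p+2\}$. For $l=1,\dots,J$, append a scalar layer with $a\le-4$ and $b\in[g_l,2g_l]$. It sends every $z\ge g_{l-1}$ to $0$, and it sends $0$ to $b$. After these layers, all points with one label are at $0$. All points with the other label are at a single point $be_1$, with $b\in[p+2,2(p+2)]$.

Append one more scalar layer, either of the same kind as the last or with $a\in[2,3]$ and $b\in[-1,0]$. The first option swaps the classes and the second does not. We may therefore choose which label $y^0$ sits at $0$. The other label sits at $Le_1$, with $L\in[p+2,6(p+2)]$.

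In the next layer, require only that all biases be negative. This layer fixes $0$ and sends $Le_1$ to $\sigma(z)$, where $z=LAe_1+b$. Given $L$ and the biases, $z$ is uniform on a cube of side $2LM$ that contains
$$Q=[-(p+1)M,(p+1)M]^W.$$
So the law of $z$ is at least $12^{-W}$ times the uniform law on $Q$.

**Denominator.** Define $\bar h_j=\mathbb E_{z\sim\mathrm{Unif}(Q)}\,h_j(\sigma(z),0)$, which is positive by Lemma 3. For one of the two choices of $y^0$,
$$\Pr_{z\sim\mathrm{Unif}(Q),\,T_j}\big[T_j(0)=y^0,\ T_j(\sigma(z))=1-y^0\big]\ge\bar h_j/2.$$
On this event the network interpolates. Hence, with $\kappa'=\kappa+C\lambda(W+\lambda)$,
$$P(S_n)\ge e^{-\kappa'}\bar h_j\qquad\text{on }\mathcal G.$$

If all labels are equal, take $y^0$ to be their common value instead. The last layer of $T_j$ has nonzero output with probability $1-2^{-W}$, and the readout is symmetric. So $T_j(0)$ takes each value with probability at least $1/4$, and in this case $P(S_n)\ge e^{-\kappa'}$.

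**Numerator.** Let $Y_\theta$ be the label that layers $2,\dots,D$ and the readout of $\theta$ assign to the zero vector. For fixed $x$, the vector $A_1x+b_1$ lies in $Q$ and has density at most $(2M)^{-W}$. By Lemma 3,
$$P\big(c_\theta(x)\ne Y_\theta\big)\le(p+1)^W\,\bar h_{D-1}\le(p+1)^WW^{C(k+J+1)}\,\bar h_j. \tag{6}$$

If both labels occur, every $\theta\in S_n$ has $c_\theta(x_i)\ne Y_\theta$ for some $i$. Combining the two cases, on $\mathcal G$ we have
$$\frac{\mathbf 1\{\theta\in S_n\}}{P(S_n)}\le e^{\kappa'}\mathbf 1\{\theta\in S_n\}\left(1+\frac1{\bar h_j}\sum_{i=1}^n\mathbf 1\{c_\theta(x_i)\ne Y_\theta\}\right).$$
Substitute this into (5), condition on $x_i$ in the $i$-th summand, and apply (6). The factor $\bar h_j$ cancels, leaving
$$\Pr[\mathcal G,\hat\theta\in\mathcal B]\le\varepsilon e^{\kappa'}\left(1+n(p+1)^WW^{C(k+J+1)}\right).$$
Since $J\log W\le C\lambda W$, this is the claimed bound. $\blacksquare$

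### C.2 Lifting a blueprint

A *blueprint* is a $k$-layer ReLU network without a readout, with at most $u\le W$ neurons per layer and parameters in $[-M,M]$. We place its neurons first in each layer of a front, and call the remaining neurons *added*.

**Lemma 7.** *Fix tolerances $\nu_1,\dots,\nu_k\in(0,1]$ and a set $\mathcal X\subseteq[-1,1]^p$. Suppose that on $\mathcal X$, whenever each layer $l$ of the blueprint is disturbed by at most $\nu_l$, all its activation vectors have $\ell_1$ norm at most $V$. Call a $k$-front a* lift *if:*

1. *each blueprint parameter in layer $l$, zeros included, is reproduced to within $\nu_l/(V+p+1)$;*
2. *each added neuron has bias at most $-M/2$;*
3. *the weights from blueprint neurons to added neurons are at most $M/(2V)$, and the weights from the input to added neurons have magnitude at most $M/(2p)$.*

*On $\mathcal X$, the added neurons of any lift output zero, and its blueprint neurons perform a computation disturbed within the tolerances. The lifts form a product of intervals of probability at least*
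$$\exp\Big(-C\sum_{l=1}^k\big[uW+u^2\log(M(V+2)/\nu_l)\big]\Big).$$
*If $V\le1/2$, then $uW$ may be replaced by $W$.*

*Proof.* Induct on the layer. Its input has $\ell_1$ norm at most $V$, or at most $p$ in the first layer. Condition 1 therefore disturbs each blueprint preactivation by at most $\nu_l$. By conditions 2 and 3, and since hidden activations are nonnegative, each added preactivation is at most $M/2-M/2=0$.

Condition 1 constrains at most $u(u+p+1)$ parameters per layer. Each constraint holds with probability at least $\nu_l/(2M(V+p+1))$. An added neuron satisfies conditions 2 and 3 with probability at least $c$ in the first layer, and at least $2^{-u-2}$ in later layers. If $V\le1/2$, condition 3 is vacuous after the first layer, and the latter probability is $1/4$. $\blacksquare$

## D Memorization gadget

Adopt the setting of Theorem 2. In this appendix and in the proof of Theorem 2, $n$ is sufficiently large. Constants and $o(\cdot)$ terms may depend on all fixed quantities, but not on $D$ or on the labels.

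Put $K=\lceil n^{2/3}\rceil$ and $r=n/K$. Choose cut points $-1=a_0<\dots<a_K=1$ so that each slab
$$\mathcal X_j=\{x\in[-1,1]^p:a_{j-1}\le x[1]<a_j\}$$
has mass $1/K$. Each slab has width at least $1/(\Lambda K)$. Let $\mathcal X_j'$ be the slab with a strip of width $n^{-2}$ removed from each side. Let $n_j$ be the number of sample points in $\mathcal X_j$.

Call the sample *regular* if all its points lie in $\operatorname{supp}\mu\cap\bigcup_j\mathcal X_j'$, and $|n_j-r|\le r^{2/3}$ for every $j$. By a union bound and the Chernoff bound, the sample is regular with probability $1-o(1)$.

Write $\langle z\rangle$ for the distance from $z$ to the nearest integer, and put $\bar x=x+(2,\dots,2)$. For a frequency $N$ and coefficients $\alpha=(\alpha_1,\dots,\alpha_K)\in(\mathbb R^{p+1})^K$, define
$$\omega_\alpha(x)=2\big\langle N\,\alpha_j\cdot(\bar x,1)\big\rangle\qquad(x\in\mathcal X_j).$$
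Let $\mathcal F_{t,N}$ be the set of $\alpha\in[2,3]^{(p+1)K}$ such that
$$\omega_\alpha(x_i)\le t-\tfrac1{2n}\ \text{ at flipped points},\qquad \omega_\alpha(x_i)\ge t+\tfrac1{2n}\ \text{ at all other sample points}.$$

**Lemma 8 (Oscillating gadget).** *Fix $t\in(0,1)$, and let $N=2^b$ for an integer $1\le b\le r\log^2n$. There is $k\le3n^{2/3}$ such that, for every regular sample and any labels, the $k$-fronts that $\frac1{2n}$-encode the sample have probability at least $e^{-o(n)}\operatorname{vol}(\mathcal F_{t,N})$.*

*Proof.* Let $s\in[n^{-3}/2,n^{-3}]$ be a power of two. For each $\alpha\in[1,4]^{(p+1)K}$, we describe a blueprint in three stages. Its input set is $\bigcup_j\mathcal X_j'$.

**Stage 1: an affine function on each slab.** Layer 1 computes $\bar x$ and an accumulator $z=1$. Later layers copy both forward. For $j=1,\dots,K$:

- layer $2j$ computes the gates $g_j^-=\sigma(a_{j-1}-x[1])$ and $g_j^+=\sigma(x[1]-a_j)$;
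- layer $2j+1$ computes $\sigma\big(s\,\alpha_j\cdot(\bar x,1)-g_j^--g_j^+\big)$;
- layer $2j+2$ adds this value to $z$.

The width is at most $p+3$. On $\mathcal X_j'$, both gates for $j$ vanish, and every other index has a gate of size at least $n^{-2}$. So the final accumulator is $z=1+s\,\alpha_j\cdot(\bar x,1)$. Moreover, every preactivation has magnitude at least $s$, and its sign depends only on $j$.

Use tolerance $n^{-10}$ in this stage. The copies, gates and gated neurons then have error $O(Kn^{-10})$. The accumulator has error $O(K^2n^{-10})\le n^{-8}$. In particular, no preactivation changes sign.

**Stage 2: the sawtooth.** The map $\mathsf T(z)=2\sigma(z)-4\sigma(z-\frac12)$ is 2-Lipschitz, and its $L$-th iterate equals $2\langle2^{L-1}z\rangle$ on $[0,1]$. Apply it $L=\log_2(N/s)+1$ times to $z-1\in[0,1]$. Each application uses one layer with two neurons, alongside the copy of $\bar x$.

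Use tolerance $2^{-L}n^{-10}$. The result $\omega$ is within $6n^{-10}$ of $2\langle(N/s)(z-1)\rangle$. Here $z$ is the *actual*, disturbed output of Stage 1.

**Stage 3: flipping the witness.** Run the witness on $\bar x-(2,\dots,2)$, while one more neuron carries $\omega$. Scale the witness's activations by $1/(2p+1)$, so that the shifted first-layer biases stay in $[-M,M]$. Put $F=f_{\theta^\star}(x)/(4p+2)$ and $G=\omega-t$. A layer with the four neurons $\sigma(\pm F\pm G)$, followed by a single neuron, computes the positive part of
$$|F+G|-|F-G|=2\operatorname{sign}(FG)\min\{|F|,|G|\}.$$
Use tolerance $n^{-10}$. Since the witness is fixed, the final error is $O(n^{-8})$.

**Cost of the blueprint.** There are $k=2K+L+d+4\le3n^{2/3}$ layers, and all disturbed activations are bounded by a constant. The entries of $s\alpha$ are individual network parameters. Constrain all the *other* parameters as in Lemma 7. These constraints do not depend on $\alpha$, and they have probability at least
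$$\exp\big(-C(K\log n+L^2)\big)=e^{-o(n)}.$$

**Distribution of the realized coefficients.** Fix the other parameters subject to these constraints. Since no sign changes in Stage 1, its actual output is exactly affine on each $\mathcal X_j'$. Write it as
$$z=1+s\,\tilde\alpha_j\cdot(\bar x,1).$$
On $\mathcal X_j'$ we have $|(\tilde\alpha_j-\alpha_j)\cdot(\bar x,1)|\le2n^{-5}$. All sides of this box have length at least $1/n$, so $\|\tilde\alpha-\alpha\|_\infty\le Cn^{-4}$.

With the signs fixed, $\tilde\alpha$ is affine in each single coordinate of $\alpha$. Every partial derivative of $\tilde\alpha-\alpha$ therefore has magnitude at most $Cn^{-4}$. So $\alpha\mapsto\tilde\alpha-\alpha$ is $\frac12$-Lipschitz in the sup norm.

For $\alpha'\in[2,3]^{(p+1)K}$, the map $\alpha\mapsto\alpha'-(\tilde\alpha-\alpha)$ is thus a contraction of $[1,4]^{(p+1)K}$ into itself. Its fixed point satisfies $\tilde\alpha=\alpha'$. The map $\alpha\mapsto\tilde\alpha$ is 2-Lipschitz, so it expands volume by a factor of at most $2^{(p+1)K}$. Hence $\tilde\alpha\in\mathcal F_{t,N}$ with conditional probability at least
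$$\big(s/(4M)\big)^{(p+1)K}\operatorname{vol}(\mathcal F_{t,N})=e^{-o(n)}\operatorname{vol}(\mathcal F_{t,N}).$$

On this event, $\omega=\omega_{\tilde\alpha}(x_i)+O(n^{-10})$ at each sample point. So $G$ is negative exactly at the flipped points. The last preactivation has the sign of $2y_i-1$ and magnitude at least $1/n-O(n^{-8})$. The front therefore encodes the sample. $\blacksquare$

**Corollary 9.** *Let $\rho<\rho'$ be constants, and let $t,N$ be as in Lemma 8. Suppose that on $\mathcal G$ the sample is regular and $\operatorname{vol}(\mathcal F_{t,N})\ge e^{-n\rho-o(n)}$. Suppose also that $\Pr[\mathcal G,\theta\in S_n\mid x_i]\le e^{-n\rho'+o(n)}$, uniformly over $\theta\in\mathcal B$ and $i$. Then $\Pr[\mathcal G,\hat\theta\in\mathcal B]\to0$, uniformly over $D\ge3n^{2/3}$.*

*Proof.* Combine Lemmas 4 and 8. Here $k=O(n^{2/3})$ and $\lambda=O(\log n)$, so the probability is at most $e^{-n(\rho'-\rho)+o(n)}$. $\blacksquare$

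**Lemma 10 (High frequencies fit every pattern).** *Let $N=2^{\lfloor r\log^2n\rfloor}$. With probability $1-o(1)$, the sample is regular and, simultaneously for every $m$ and every set of $m$ flips,*
$$\operatorname{vol}(\mathcal F_{\epsilon,N})\ge e^{-o(n)}\epsilon^m(1-\epsilon)^{n-m}.$$

*Proof.* Consider the nonzero $\xi\in\mathbb Z^n$ with at most $2r$ nonzero entries and $\|\xi\|_\infty\le n^3$. There are at most $n^{9r}$ of them. For each one, $\sum_i\xi_i\bar x_i[1]$ has density at most $\Lambda$. So with probability $1-o(1)$, the sample is regular and all these sums have magnitude at least $n^{-10r}$. Fix such a sample.

Fix a slab $j$ and all coordinates of $\alpha_j$ except the first, which is uniform on $[2,3]$. For the points in this slab, put $z_i=N\alpha_j\cdot(\bar x_i,1)\bmod1$. For each $\xi$ as above that is supported on these points, direct integration gives
$$\big|\mathbb E\,e^{2\pi\mathrm i\,\xi\cdot z}\big|\le n^{10r}/N. \tag{7}$$

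Membership in $\mathcal F_{\epsilon,N}$ asks each $z_i$ to lie in an arc $I_i$. Its length is $\epsilon-\frac1{2n}$ at flipped points and $1-\epsilon-\frac1{2n}$ at the others. Shorten $I_i$ by $1/n$ at each end, and convolve its indicator with the probability density proportional to $\cos^{2n^3}(\pi z)$. The result $\varphi_i$ is a trigonometric polynomial of degree at most $n^3$, with values in $[0,1]$ and mean $|I_i|-2/n$. Outside $I_i$ it is at most $(2n^3+1)e^{-4n}\le e^{-n}$.

The product $\prod_i\varphi_i(z_i)$ has at most $n^{7r}$ Fourier coefficients, each of modulus at most 1. By (7),
$$\Pr[z_i\in I_i\text{ for all }i]\ge\prod_i\Big(|I_i|-\frac2n\Big)-\frac{n^{17r}}N-e^{-n}\ge\frac12\prod_i\Big(|I_i|-\frac2n\Big).$$
The last step holds because the product is at least $(\epsilon/2)^{2r}$. Multiplying over the slabs gives
$$\operatorname{vol}(\mathcal F_{\epsilon,N})\ge2^{-K}(\epsilon-3/n)^m(1-\epsilon-3/n)^{n-m}.\qquad\blacksquare$$

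## E Proofs of main results

### E.1 Proof of Theorem 1

Multiply the witness's first-layer weights and all its biases by $\varsigma=1/(8Mwq)$. This multiplies all its activations by $\varsigma$. Append one neuron with weights $(R[1]-R[2])/2$ and zero bias, where $R$ is the witness's readout. Use this as a blueprint, with tolerance $\nu=\varsigma/(4q)$ in every layer.

On $\operatorname{supp}\mu$, a disturbed computation of the first $d$ layers is $\varsigma$ times a $1/q$-disturbed computation of the witness. All activation vectors, including the last, therefore have $\ell_1$ norm at most $1/2$. The last preactivation is at least $\nu$ when $c^\star(x)=1$, and at most $-\nu$ otherwise.

By Lemma 7 with $V=1/2$, the $\nu$-encoding $(d+1)$-fronts almost surely have probability at least $e^{-\kappa}$, where $\kappa=Cd(W+w^2\ell)$.

Let $t\le1$ and $\mathcal B=\{\Delta>t\}$. Each $\theta\in\mathcal B$ satisfies $\Pr[\theta\in S_n\mid x_i]\le(1-t)^{n-1}\le e^{1-nt}$. Since $\log(M/\nu)\le C\ell$, Lemma 4 gives
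$$\Pr[\Delta(\hat\theta)>t]\le n\exp\big(-nt+C(d+\ell)(W+w^2\ell)\big)\qquad\text{for every }D\ge d+1.$$
Setting the right side equal to $\delta$ proves the theorem. $\blacksquare$

### E.2 Proof of Theorem 2(a) and (c)

Condition on any independent randomness used to choose the flips. Let $\mathcal G$ be the event of Lemma 10. In both parts, $\operatorname{vol}(\mathcal F_{\epsilon,N})\ge e^{-nH(\epsilon)-o(n)}$ on $\mathcal G$. We apply Corollary 9 with $\rho=H(\epsilon)$.

For (a), fix $t\in(t^\star,1)$ and let $\mathcal B=\{\Delta\ge t\}$. An interpolator disagrees with $c^\star$ on at most $\epsilon n$ sample points. So for $\theta\in\mathcal B$, the Chernoff bound gives
$$\Pr[\theta\in S_n\mid x_i]\le\Pr[\mathrm{Bin}(n-1,t)\le\epsilon n]\le\frac{e^{-n\,\mathrm{kl}(\epsilon\|t)}}{1-t}.$$
Since $\mathrm{kl}(\epsilon\|t)>H(\epsilon)$, part (a) follows.

For (c), the set of $m$ flipped indices is fixed. Let $\mathcal B=\{|\Delta-\epsilon|\ge\eta\}$, with $0<\eta<\epsilon$. For $\theta\in\mathcal B$,
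$$\Pr[\theta\in S_n\mid x_i]\le\Delta(\theta)^{m-1}(1-\Delta(\theta))^{n-m-1}\le e^{-n\rho'+o(n)},$$
where $\rho'=H(\epsilon)+\min_\pm\mathrm{kl}(\epsilon\|\epsilon\pm\eta)>H(\epsilon)$. $\blacksquare$

### E.3 Proof of Theorem 2(b)

Fix $t\in(\epsilon,t^\star)$ and $\eta\in(0,t)$. We construct an adversary for which $\Pr[\Delta(\hat\theta)\le t-\eta]\to0$. Letting $t\uparrow t^\star$ and $\eta\downarrow0$ sufficiently slowly, and using (a), then proves (b). Put
$$\kappa=\mathrm{kl}(\epsilon\|t)<H(\epsilon),\qquad c_1=\min\Big\{\frac{H(\epsilon)-\kappa}2,\ \epsilon\log\frac t{t-\eta/2}\Big\},\qquad\rho=\kappa+\frac{c_1\eta}4.$$
Note that $H(\epsilon)-\rho\ge c_1$. Choose a power of two $N$ with $N^p=e^{r\rho+O(1)}$.

**A nearly pairwise independent codebook.** Let $\mu_j$ be $\mu$ conditioned on $\mathcal X_j$. Its image on $\mathbb R^p/\mathbb Z^p$ has density $O(K)\le n$. By Parseval's identity, the set
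$$\mathcal L_j=\{\xi\in\mathbb Z^p:|\hat\mu_j(\xi)|>n^{-3}\}$$
has at most $n^7$ elements.

Greedily choose $\Xi_j\subseteq\mathbb Z^p\cap(2N,3N)^p$ so that $a\xi+a'\xi'\notin\mathcal L_j$ for all distinct $\xi,\xi'\in\Xi_j$ and all integers $|a|,|a'|\le n^2$ that are not both zero. Only $\mathrm{poly}(n)$ candidates are excluded at the start, and each choice excludes $\mathrm{poly}(n)$ more. Thus $|\Xi_j|=e^{r(\rho+o(1))}$.

We use the Erdős–Turán–Koksma inequality (Drmota and Tichy, 1997, Theorem 1.21). For a probability measure $\chi$ on $\mathbb R^2/\mathbb Z^2$, a product of arcs $I$ and an integer $G\ge1$, it gives
$$|\chi(I)-\operatorname{vol}(I)|\le C\Big(\frac1G+\sum_{0<\|a\|_\infty\le G}\frac{|\hat\chi(a)|}{\max\{1,|a_1|\}\max\{1,|a_2|\}}\Big).$$
Apply it with $G=n^2$ to the law of $(\xi\cdot x,\xi'\cdot x)$ under $\mu_j$. The right side is $O(n^{-2})$. Define
$$\mathcal A_\xi=\{x:2\langle\xi\cdot x\rangle\le t-1/n\},\qquad \mathcal A'_\xi=\{x:2\langle\xi\cdot x\rangle\ge t+1/n\}.$$
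Under $\mu_j$, these sets have probabilities $t+O(1/n)$ and $1-t+O(1/n)$. Indicators of sets belonging to distinct elements of $\Xi_j$ have covariance $O(n^{-2})$.

**The attack.** Put $m_j=\lfloor\epsilon n_j\rfloor$. Call $\xi\in\Xi_j$ *admissible* if exactly $m_j$ points of slab $j$ lie in $\mathcal A_\xi$, and its other points lie in $\mathcal A'_\xi$. Let $\mathcal G$ be the event that the sample is regular and every slab has an admissible $\xi_j$. On $\mathcal G$, the adversary flips the labels of the points of slab $j$ that lie in $\mathcal A_{\xi_j}$. Otherwise it does nothing. It uses at most $\epsilon n$ flips.

Condition on the slab of every sample point, with $|n_j-r|\le r^{2/3}$ for all $j$. The points are then independent, with laws $\mu_j$. Each $\xi$ is admissible with probability
$$\pi_\xi=\binom{n_j}{m_j}\mu_j(\mathcal A_\xi)^{m_j}\mu_j(\mathcal A'_\xi)^{n_j-m_j}=e^{-r(\kappa+o(1))}.$$
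Two distinct frequencies are both admissible with probability at most $(1+O(n^{-2}))^{n_j}\pi_\xi\pi_{\xi'}$. By Chebyshev's inequality, a slab has no admissible frequency with probability at most $e^{-r(\rho-\kappa-o(1))}+O(r/n^2)$. A union bound over the $K$ slabs gives $\Pr[\mathcal G]\to1$.

**Denominator.** Suppose that, for each $j$, the first $p$ coordinates of $N\alpha_j$ are within $n^{-2}$ of $\xi_j$, and the last is within $n^{-2}$ of an integer. Then $\omega_\alpha(x)=2\langle\xi_j\cdot x\rangle+O(n^{-2})$ on slab $j$. Every such $\alpha\in[2,3]^{(p+1)K}$ lies in $\mathcal F_{t,N}$. So on $\mathcal G$,
$$\operatorname{vol}(\mathcal F_{t,N})\ge\big(n^{-2(p+1)}N^{-p}\big)^K=e^{-n\rho-o(n)}.$$

**Numerator.** Fix $\theta$ with $\Delta(\theta)\le t-\eta$. Let $E=\{c_\theta\ne c^\star\}$ and $e_j=\mu_j(E)$. On $\mathcal G$, if $\theta$ interpolates, then the sample points in $E$ are exactly the flipped ones. Condition on the slabs as before. The probability that slab $j$ has an admissible frequency that selects exactly its points in $E$ is at most
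$$\sum_{\xi\in\Xi_j}\pi_\xi\;\mu_j(E\mid\mathcal A_\xi)^{m_j}\,\mu_j(E^c\mid\mathcal A'_\xi)^{n_j-m_j}. \tag{8}$$

Call $\xi$ *correlated* if $|\operatorname{Cov}_{\mu_j}(\mathbf 1_E,\mathbf 1_{\mathcal A_\xi})|>n^{-1/2}$, and suppose there are $L$ correlated frequencies. Sum their indicators, each with the sign of its covariance. Cauchy–Schwarz gives $L^2/n\le L+O(L^2/n^2)$. Thus $L\le2n$.

For an uncorrelated $\xi$, the two conditional probabilities in (8) sum to $1+O(n^{-1/2})$. For $a,a'\ge0$, the weighted AM–GM inequality gives
$$a^{m_j}(a')^{n_j-m_j}\le(a+a')^{n_j}e^{-n_jH(m_j/n_j)}.$$
The uncorrelated terms of (8) therefore total at most
$$e^{-r(\kappa+H(\epsilon)-\rho-o(1))}\le e^{-r(\kappa+c_1-o(1))}.$$

Each of the at most $2n$ correlated terms is bounded by $\pi_\xi\min\{1,e_j/\mu_j(\mathcal A_\xi)\}^{m_j}$. It follows that (8) is at most $e^{-r(\kappa-o(1))}$ for every slab. It is at most $e^{-r(\kappa+c_1-o(1))}$ whenever $e_j\le t-\eta/2$.

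The $e_j$ average to at most $t-\eta$, so at least $\eta K/2$ slabs have $e_j\le t-\eta/2$. Multiply the bounds over all slabs except the one containing $x_i$. This gives
$$\Pr[\mathcal G,\theta\in S_n\mid x_i]\le e^{-n(\kappa+c_1\eta/2)+o(n)},$$
uniformly over $\theta$ and $i$. Since $\kappa+c_1\eta/2>\rho$, Corollary 9 shows that $\Pr[\Delta(\hat\theta)\le t-\eta]\to0$, uniformly over $D\ge3n^{2/3}$. $\blacksquare$
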